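# Near-Optimal Active Approximately Metric-Fair Learning without the Counter AMF Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Lan [2022] show that $O(\log\frac1\varepsilon)$ actively selected instances suffice to bound the individual bias of a model by $\varepsilon$. They assume a perfectly fair model and a bounded counter approximate metric-fairness (AMF) coefficient, and their theorem does not control accuracy. The coefficient is already infinite for linear models in the plane. In this paper, we obtain the logarithmic rate for every distribution and metric. Our learner needs no perfectly fair model, and its loss is within $\eta$ of that of any sufficiently fair model. For pseudo-dimension $v$, fairness tolerance $\beta$ and constant confidence, it labels $O(v/\eta^2)$ instances and selects $O(\frac{v}{\beta\eta}\log^3\frac1{\beta\eta}\log\frac1\varepsilon)$ more, whose labels it never uses. We also prove that, for small $\varepsilon$, any selective learner with these guarantees must select $\Omega(\frac{v}{\beta\eta}\log\frac1\varepsilon)$ instances. This determines the cost of fairness in all four parameters, up to a factor $\log^3\frac1{\beta\eta}$.

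## 1 INTRODUCTION

Learned models now help decide who gets a job, a loan or a treatment, so their fairness matters. Individual fairness asks that similar people receive similar predictions [Dwork et al., 2012]. Its statistical version, approximate metric-fairness (AMF), allows this requirement to fail on an $\varepsilon$ fraction of pairs [Yona and Rothblum, 2018].

The sample size of a passive AMF learner is polynomial in $1/\varepsilon$. Cao and Lan [2022, Theorem 4.2] reduce it to $O(\log\frac1\varepsilon)$ by selecting instances that the current model treats unfairly. Their result requires a distribution-dependent quantity $\xi$, the counter AMF coefficient, to be bounded. It covers only the realizable case, in which some model has zero bias, and it gives no guarantee on the loss.

We ask *how many instances must a learner select to be both fair and accurate, when nothing is assumed about the distribution?* We answer this question with two results.

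First, we design an active learner that selects $O(\log\frac1\varepsilon)$ instances whatever the value of $\xi$ (Theorem 4.1). It applies to classes of bounded models with finite pseudo-dimension or with Rademacher complexity $O(1/\sqrt m)$. Its output has bias at most $\varepsilon$ at the prescribed tolerance $\beta$, and it competes in loss with models of small positive bias. The number of labels it uses does not depend on $\varepsilon$.

Second, we prove a nearly matching lower bound for classes of finite pseudo-dimension (Theorem 5.1). It holds for arbitrary selection rules, arbitrary output functions and streams of any finite length.

Section 2 discusses earlier work. Section 3 gives the setting and a generalization bound. Section 4 presents the learner and Section 5 the lower bound. Section 6 comments on implementation, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 FAIRNESS IN MACHINE LEARNING

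Yona and Rothblum [2018] prove generalization bounds for AMF. They point out that a constant model is perfectly fair, so fairness is only meaningful together with accuracy. Bias also does not depend on labels, so a learner that stores a large unlabeled sample can check fairness on it, as in the semi-supervised reduction of Hopkins et al. [2022]. For these two reasons we require accuracy, and we charge the learner for every instance it keeps, labeled or not.

Reweighting pairs and averaging models have been used to enforce pairwise fairness constraints on a given sample [Jung et al., 2021]. Bechavod et al. [2020] study online learning with an auditor who reports violated pairs.

### 2.2 ACTIVE LEARNING

The coefficient $\xi$ is an instance of Alexander's capacity, also known as the disagreement coefficient [Hanneke, 2014]. When the sets of violated pairs have VC dimension $v$, Kupavskii and Zhivotovskiy [2020, Corollary 3] give $\varepsilon$-nets of size $O(v\xi\log\xi\log\frac1\varepsilon)$. Our bound has $1/(\beta\eta)$ in place of $\xi$, up to logarithmic factors in that quantity.

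Our weights follow the doubling method of Clarkson [1995] and boosting by filtering [Freund, 1995], with a cap as in Domingo and Watanabe [2000]. Gluch and Urbanke [2021] use a boosting-like method to learn classifiers from $O(v\log^9\frac1\varepsilon)$ random counterexamples.

In our problem, the usual approach of drawing a new sample in every boosting round costs a factor $(\beta\eta)^{-2}$. We reach the optimal power $(\beta\eta)^{-1}$ by sampling only the increments of the weights, grouped into dyadic blocks. Dyadic blocks are a standard device in dynamic data structures [Bentley and Saxe, 1980]. Other ways of saving work between rounds appear in Agarwal and Pan [2014] and Ghai and Singh [2024].

Our lower bound uses the Ramsey reduction to comparison-based algorithms [Moran et al., 1985], which Alon et al. [2019] also apply to learning.

### 2.3 FAIRNESS IN ACTIVE LEARNING

The closest work is Cao and Lan [2022]. We keep their fairness measure and their idea of selecting violations. Our learner differs in that it selects pairs, weights them by their history, and returns an average of models. Shen et al. [2022] obtain metric-fairness together with label efficiency for homogeneous halfspaces under distributional assumptions. Our results are distribution-free and concern general classes.

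## 3 APPROXIMATE METRIC-FAIRNESS

Let $(X,d)$ be a metric space. Labeled examples $(x,y)$ come from an unknown distribution with marginal $D$ on $X$, and $P=D\times D$. Let $H$ be a class of models $h:X\to[0,1]$. The loss $\ell(\cdot,y):[0,1]\to[0,1]$ is convex and 1-Lipschitz, and $R(h)=\mathbb E\,\ell(h(x),y)$. We make the usual measurability assumptions and assume that empirical minima are attained.

Fix $\alpha>0$ and $\beta\in(0,1]$. The violated pairs and the bias of a function $h$ are
$$A_\beta(h)=\{(x,x'):d(x,x')\le\alpha,\ |h(x)-h(x')|>\beta\},\qquad \Delta(h)=P(A_\beta(h)).$$
Following Cao and Lan [2022], $h$ is $(\alpha,\beta,\varepsilon)$-AMF if $\Delta(h)\le\varepsilon$.

We use either of two capacity conditions.

* **(P)** The pseudo-dimension of $H$ is at most $v$, where $v\ge1$.
* **(R)** For some $c\ge1$, all $m$ and all $x_1,\dots,x_m$, we have $\mathbb E_\sigma\sup_{h\in H}\sum_i\sigma_ih(x_i)\le c\sqrt m$, where the $\sigma_i$ are independent uniform signs.

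Condition (R) is the distribution-free form of the Rademacher assumption of Cao and Lan, who apply it to conditional distributions. It covers norm-bounded linear and kernel models.

**Definition 3.1.** A *selective learner* reads a finite stream of independent pairs drawn from $P$, and has a random seed from a finite set. The stream length and the seed set are fixed in advance and may be arbitrarily large. Its *record* lists the pairs kept so far, with their labels and arrival times. Whether it keeps the current pair is a function of that pair, the time, the seed and the record. Its output is a function of the seed and the final record. It has *budget* $k$ if it never keeps more than $k$ pairs.

Single instances can be selected by ignoring the second member of each pair. Thus the active learner of Cao and Lan, with its pool read as a stream, is selective.

### 3.1 GENERALIZATION FROM FILTERED SAMPLES

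Fix positive integers $N$ and $K$. For a *filter* $f:X\times X\to[0,1]$, the procedure $\mathrm{Sample}(f)$ reads $N$ new pairs and keeps each pair $z$ independently with probability $f(z)$. The expected number kept is
$$\lambda(f)=N\int f\,dP.$$
All samples are multisets. Write $A(h)=A_\beta(h)$ and $A^+(h)=A_{\beta+2/K}(h)$. Define the increasing concave function
$$\psi(\lambda)=\begin{cases}2v\ln(e+4eK\lambda/v)&\text{under (P)},\\ 2cK\sqrt\lambda&\text{under (R)}.\end{cases}$$

**Lemma 3.2.** *If $S=\mathrm{Sample}(f)$, then*
$$\mathbb E\sup_{h\in H}\Big\{\lambda\big(f\mathbb 1_{A^+(h)}\big)-3|S\cap A(h)|\Big\}\le\psi(\lambda(f)).$$

*Proof.* Assume (P). Let $\tilde h=\lfloor Kh\rfloor/K$ and $\tilde A(h)=A_{\beta+1/K}(\tilde h)$. Then $A^+(h)\subseteq\tilde A(h)\subseteq A(h)$. With an independent copy $S'$ of $S$, the left side is therefore at most
$$\mathbb E\sup_h\big\{|S'\cap\tilde A(h)|-3|S\cap\tilde A(h)|\big\}.\tag{1}$$

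Condition on both streams and their keep decisions. For each $i\le N$, independently swap the two $i$-th draws with probability $1/2$. This preserves the joint distribution. For fixed $h$, position $i$ contributes $0$, $-2$, or a uniform element of $\{1,-3\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, the expression $U_h$ in braces satisfies $\mathbb E e^{U_h/2}\le1$. Hence $\mathbb E\sup_hU_h\le2\ln\Pi$, where $\Pi$ is the number of traces of the sets $\tilde A(h)$ on the $k=|S|+|S'|$ kept pairs.

A trace is determined by at most $2kK$ bits $\mathbb 1\{h(x)\ge j/K\}$. Sauer's lemma gives $\Pi\le(e+2ekK/v)^v$. Jensen's inequality and $\mathbb Ek=2\lambda(f)$ now bound (1) by $\psi(\lambda(f))$.

Assume (R), and let
$$\phi_h(x,x')=\mathbb 1\{d(x,x')\le\alpha\}\min\Big\{1,\tfrac K2\big(|h(x)-h(x')|-\beta\big)_+\Big\}.$$
Then $\mathbb 1_{A^+(h)}\le\phi_h\le\mathbb 1_{A(h)}$. By symmetrization and contraction [Shalev-Shwartz and Ben-David, 2014, Chapter 26], the left side is at most
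$$2\,\mathbb E\sup_h\sum_{z\in S}\sigma_z\phi_h(z)\le K\,\mathbb E\sup_h\sum_{z=(x,x')\in S}\sigma_z\big(h(x)-h(x')\big)\le2cK\,\mathbb E\sqrt{|S|}\le\psi(\lambda(f)).\qquad\square$$

## 4 ACTIVE AMF LEARNING

Our learner builds a sequence of accurate models such that almost every pair is violated by only a few of them. It does so by doubling the selection probability of a pair whenever a model violates it. The average of the models is then nearly fair, and a small shrinkage restores the tolerance $\beta$.

The weights change little from one round to the next, so we sample their increments. For $t\ge1$, let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Let $I(t)=\{t,\pi(t),\pi(\pi(t)),\dots,0\}$, and let $I(0)=\{0\}$.

Given $\varepsilon,\eta\in(0,1/2]$, set
$$L=\Big\lceil\log_2\frac{20}{\beta\eta}\Big\rceil,\qquad K=2^L,\qquad J=\Big\lceil\log_2\frac{32}\varepsilon\Big\rceil,\qquad N=KB2^J,$$
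where $B$ is an integer satisfying
$$(L+1)\,\psi(2KB)\le B/2,\qquad B\ge16\ln(32/\eta).\tag{2}$$
We can take $B=O(vL^2)$ under (P) and $B=O(c^2K^3L^2)$ under (R).

---

**Algorithm 1** Active AMF Learning with Dyadic Resampling

**Input:** the empirical loss $\hat R$ of a labeled sample.

1. Set $w_0\equiv2^{-J}$.
2. Repeat the following *epoch* $J$ times.
   * Set $f_0=w_0$ and $S_0=\mathrm{Sample}(f_0)$.
   * For $t=1,\dots,K$:
     * Let $T_t$ be the multiset union of the $S_s$ with $s\in I(t-1)$.
     * Let $h_t$ minimize $\hat R(h)$ over $h\in H$ subject to
     $$|T_t\cap A(h)|\le\max\Big\{B/8,\ \min_{h'\in H}|T_t\cap A(h')|\Big\}.\tag{3}$$
     * Set $w_t=\min\{1,2w_{t-1}\}$ on $A^+(h_t)$, and $w_t=w_{t-1}$ elsewhere.
     * If $t<K$, set $f_t=w_t-w_{\pi(t)}$ and $S_t=\mathrm{Sample}(f_t)$.
   * Use $w_K/2$ as the $w_0$ of the next epoch.
3. Let $\bar h$ be the average of all $JK$ models.

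**Output:** $g=\frac12+\frac{\bar h-1/2}{1+\eta/4}$.

---

If $H$ is convex and contains the constant $1/2$, then $g\in H$. Any other constant in $[0,1]$ could replace $1/2$. For general classes, $g$ may lie outside $H$.

The learner in our main theorem runs Algorithm 1 a few times and tests the outputs.

**Theorem 4.1.** *Let $\varepsilon,\eta,\delta\in(0,1/2]$. Under (P), there is a selective learner with budget*
$$O\left(\frac{v+\log\frac1\delta}{\eta^2}+\frac v{\beta\eta}\log^3\frac1{\beta\eta}\,\log\frac1\varepsilon\,\log\frac1\delta+\log^2\frac1\delta\right)$$
*and the following guarantee. For every distribution and every $h^*\in H$ with $\Delta(h^*)\le10^{-5}\beta\eta\varepsilon$, with probability at least $1-\delta$ its output satisfies*
$$\Delta(g)\le\varepsilon\qquad\text{and}\qquad R(g)\le R(h^*)+\eta.\tag{4}$$
*Only the instances counted by the first term need labels. Under (R), the same holds with $c^2$ in place of $v$ in the first term, and $c^2/(\beta\eta)^4$ in place of $v/(\beta\eta)$ in the second.*

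*Proof.* Steps 1–4 analyze one run of Algorithm 1, conditionally on the labeled sample. Step 5 raises the confidence.

Two facts will be used throughout. Since $K\le40/(\beta\eta)$ and $2^J\le64/\varepsilon$, we have $N\Delta(h^*)\le B/32$. Also, in every round the filters are nonnegative and
$$\sum_{s\in I(t-1)}f_s=w_{t-1}\le1,\qquad|I(t-1)|\le L+1.\tag{5}$$

*Step 1: The model $h^*$ is usually feasible.*

Let $Z_t=|T_t\cap A(h^*)|$. Given everything before $S_s$ is drawn, $|S_s\cap A(h^*)|$ is binomial with mean $\lambda_s=\lambda(f_s\mathbb 1_{A(h^*)})$. So $\exp(|S_s\cap A(h^*)|-(e-1)\lambda_s)$ has conditional expectation at most one. By (5), we always have $\sum_{s\in I(t-1)}\lambda_s\le B/32$. Successive conditioning gives
$$\mathbb EZ_t\le B/32,\qquad\mathbb Ee^{Z_t}\le e^{(e-1)B/32}.$$
Thus $\Pr\{Z_t>B/8\}\le e^{-B/16}\le\eta/32$. Whenever $Z_t\le B/8$, the model $h^*$ satisfies (3), and so $\hat R(h_t)\le\hat R(h^*)$.

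*Step 2: The expected weight stays bounded.*

Within an epoch, let
$$W_t=\mathbb E\lambda(w_t),\qquad V_t=\mathbb E\lambda\big(w_{t-1}\mathbb 1_{A^+(h_t)}\big).$$
The update rule gives $W_t\le W_{t-1}+V_t$, and (3) gives $|T_t\cap A(h_t)|\le B/8+Z_t$.

Each filter is determined before its sample is drawn, so Lemma 3.2 applies conditionally to each $S_s$. The lemma is uniform over $H$, and hence covers the model $h_t$ chosen later. Summing over $s\in I(t-1)$ and using (5) and Jensen's inequality,
$$V_t\le3\Big(\frac B8+\frac B{32}\Big)+\sum_{s\in I(t-1)}\mathbb E\psi(\lambda(f_s))\le\frac B2+(L+1)\psi(W_{t-1}).$$
By (2), $V_t\le B$ whenever $W_{t-1}\le2KB$. So if $W_0\le KB$, induction yields
$$V_t\le B,\qquad W_t\le(K+t)B\qquad(1\le t\le K).\tag{6}$$
The first epoch has $W_0=N2^{-J}=KB$, and halving restores $W_0\le KB$ after each epoch. Therefore (6) holds in all epochs.

*Step 3: Few pairs are kept.*

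The intervals $(\pi(t),t]$ with $1\le t<K$ have $L$ possible lengths, and intervals of equal length are disjoint. Hence
$$\sum_{t=0}^{K-1}f_t\le w_0+L(w_K-w_0)\le Lw_K.$$
By (6), a run keeps at most $2LKBJ$ pairs in expectation.

*Step 4: The output is fair.*

Say that a round *hits* a pair $z$ if $z\in A^+(h_t)$. All weights are powers of two, so a hit either doubles the weight of $z$ or occurs at weight one. The weight starts at $2^{-J}$, is halved at most $J$ times, and never exceeds one. Hence at most $2J$ hits double it.

Let $u(z)$ count the hits at weight one. By (6), $\mathbb E\int u\,dP\le JKB/N=J2^{-J}$. Thus $\mathbb E\,P\{u>J\}\le2^{-J}$.

If $d(x,x')\le\alpha$ and $u(x,x')\le J$, at most $3J$ of the $JK$ rounds hit the pair. Consequently
$$|\bar h(x)-\bar h(x')|\le\beta+\frac2K+\frac3K\le\beta\Big(1+\frac\eta4\Big),$$
which means $|g(x)-g(x')|\le\beta$. We conclude that $\mathbb E\Delta(g)\le2^{-J}\le\varepsilon/32$.

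*Step 5: Confidence and accuracy.*

Draw one labeled sample such that $\sup_{h\in H}|R(h)-\hat R(h)|\le\eta/4$ with probability at least $1-\delta/3$. Under (R), size $O((c^2+\log\frac1\delta)/\eta^2)$ suffices by the standard Rademacher bound. Under (P), condition (R) holds with $c=O(\sqrt v)$, by chaining and the packing bound of Haussler [1995].

Using this sample, make $r=\lceil\log_2(3/\delta)\rceil$ independent runs. Abort a run if it tries to keep more than $16LKBJ$ pairs. The *score* of a run is the average of $\hat R$ over its $JK$ models. Call a run *good* if it is not aborted, its output has bias at most $\varepsilon/4$, and its score is at most $\hat R(h^*)+\eta/4$.

Apply Markov's inequality to the uninterrupted run, using Steps 3, 4 and 1 respectively. Each of the three requirements fails with probability at most $1/8$. Hence some run is good with probability at least $1-\delta/3$.

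Test each output $g$ on $M=\lceil12\ln(3r/\delta)/\varepsilon\rceil$ new pairs. Keep the pairs in $A(g)$, and reject $g$ as soon as at least $M\varepsilon/2$ have been kept. By the Chernoff bounds, with probability at least $1-\delta/3$, all outputs of bias above $\varepsilon$ are rejected and all outputs of bias at most $\varepsilon/4$ pass. The tests keep $O(\log^2\frac1\delta)$ pairs in total.

Return the passing output of smallest score, or a constant if none passes. On the three events above, it has bias at most $\varepsilon$ and score at most $\hat R(h^*)+\eta/4$. Since $|g-\bar h|\le\eta/4$ and the loss is convex and 1-Lipschitz,
$$R(g)\le R(\bar h)+\frac\eta4\le\text{score}+\frac\eta2\le\hat R(h^*)+\frac{3\eta}4\le R(h^*)+\eta.$$
The runs keep at most $16rLKBJ$ pairs, which gives the stated budget. $\square$

For fixed $\beta,\eta,\delta$, the budget is $O(\log\frac1\varepsilon)$ with no condition on $\xi$. The theorem also addresses the non-realizable case, which Cao and Lan leave open. A comparator of bias $\nu$ is admissible for every target $\varepsilon\ge10^5\nu/(\beta\eta)$.

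### 4.1 THE COUNTER AMF COEFFICIENT

In our notation, the coefficient of Cao and Lan is
$$\xi=\sup_{r>0}\frac1r\,P\Big(\bigcup_{h\in H:\ \Delta(h)\le r}A(h)\Big).$$
They give an example of one-dimensional linear models with $\xi=1$. In two dimensions it can be infinite.

**Example 4.2.** Let $D$ be uniform on the Euclidean disc of radius $1/2$ centered at the origin. Let $H=\{\frac12+\langle w,\cdot\rangle:\|w\|\le1\}$, and fix $0<2\beta\le\alpha\le1/2$. Then $\xi=\infty$. Moreover, if every model without violations on a training set has bias at most $\varepsilon$, then the set has $\Omega(\varepsilon^{-1/6})$ instances as $\varepsilon\to0$.

*Proof.* The density of $x-x'$ is rotation invariant, and is bounded above and away from zero on the disc of radius $\alpha$. Take $0<\varphi\le\pi/3$ and $\|w\|=\beta/(\alpha\cos\varphi)$. A pair is violated exactly when $x-x'$ lies in one of two opposite caps of that disc, each of half-angle $\varphi$. So the bias is $\Theta(\varphi^3)$, whatever the direction of $w$.

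There are $\lfloor\pi/(2\varphi)\rfloor$ directions with disjoint violation sets. Thus $\xi\ge\lfloor\pi/(2\varphi)\rfloor$ for every such $\varphi$. Now choose $\varphi=\Theta(\varepsilon^{1/3})$ so that the bias exceeds $\varepsilon$. The training set must contain a pair from each of these $\Omega(\varepsilon^{-1/3})$ sets. $\square$

Thus no argument that makes all consistent models fair can give a logarithmic rate here. Theorem 4.1 gives that rate, and its output is a model in $H$.

## 5 A MATCHING LOWER BOUND

We now show that the $\varepsilon$-dependent term of Theorem 4.1 is optimal under (P) at constant confidence, up to the factor $\log^3\frac1{\beta\eta}$.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. For every integer $v\ge10$ and all $\alpha>0$, $0<\beta\le1/8$ and $0<\eta\le1/32$, there are a countable metric space and a class $H$ satisfying (P) for which the following holds under the absolute loss. Let $0<\varepsilon\le c_0(\beta\eta/v)^8$. Suppose a selective learner achieves (4) with probability at least $0.9$, for every distribution and every $h^*\in H$ with $\Delta(h^*)=0$. Then its budget is*
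$$\Omega\Big(\frac v{\beta\eta}\log\frac1\varepsilon\Big).$$

The construction has about $v/(\beta\eta)$ *links*. To be accurate, the learner must find links across which its prediction may jump. A single hidden instance can forbid a jump, and finding that instance costs about $\log\frac1\varepsilon$ selections.

Fix a learner as in the theorem, with budget $k$. Put
$$q=\lfloor v/10\rfloor,\quad G=\Big\lfloor\frac1{32\eta}\Big\rfloor,\quad Q=\Big\lfloor\frac1{8\beta}\Big\rfloor,\quad m=GQ,\quad\Lambda=\frac v{\beta\eta},\quad n=\lceil\varepsilon^{-1/8}\rceil,\quad\mu=\sqrt\varepsilon.$$

### 5.1 THE HARD INSTANCES

**The space.** The instances are the vertices of a graph with $q$ *groups*, each made of $G$ disjoint *chains*. A chain has *hubs* $b_0,\dots,b_Q$. Its $j$-th *link* contains, for every $(s,t)\in\mathbb N^2$, a separate path
$$b_{j-1},\ x^1_{st},\ x^2_{st},\ x^3_{st},\ b_j.$$
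We call $x^a_{st}$ a *path vertex* of *type* $a$ with *indices* $s,t$. Each group has $m$ links. Adjacent vertices have distance $\alpha$, and other distinct vertices have distance $2\alpha$. The label is $1$ at the last hub of each chain and $0$ elsewhere.

**The class.** Let $h_0(b_j)=4j\beta$, and let $h_0(x^a_{st})=(4j-4+a)\beta$ in the $j$-th link. This function takes values in $[0,1/2]$ and changes by exactly $\beta$ along each edge. For $\theta\in\mathbb N^2$, define
$$a_\theta(s,t)=\begin{cases}1&\text{if }s>\theta_1,\\2&\text{if }s\le\theta_1\text{ and }t>\theta_2,\\3&\text{otherwise.}\end{cases}$$
For a link $e$, let $C(e,\theta)$ contain the vertices $x^a_{st}$ of $e$ with $a\ge a_\theta(s,t)$, and all vertices of the chain from the last hub of $e$ onward. The class $H$ consists of the functions $h_0+\frac12\mathbb 1_C$, where $C$ is a union of at most one set $C(e,\theta)$ from each group.

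The pseudo-dimension of $H$ equals the VC dimension of these unions. A shattered subset of one group must lie in one chain. Take $u$ points of a chain. At most $u$ links contain one of them as a path vertex, and each such link gives at most $(u+1)^2$ traces. The remaining traces are nested, so there are at most $u+1$ of them. For $u=11$, the total is at most $1596<2^{11}$. Thus the pseudo-dimension is at most $10q\le v$.

**Reduction to comparisons.** The input to a keep decision consists of the seed, the time, the record and the current pair. It involves at most $4k+4$ indices. Its *shape* is obtained by replacing each index with its rank among the distinct indices involved. There are finitely many shapes.

For each $l\le4k+4$, color each $l$-subset of $\mathbb N$ by the list of decisions obtained on substituting it into all shapes with $l$ ranks. Ramsey's theorem states that every finite coloring of the $l$-subsets of an infinite set has an infinite monochromatic subset. Applying it once for each $l$ gives an infinite $\mathbb M\subseteq\mathbb N$ on which decisions depend only on the shape.

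Give each link two blocks of $2n+1$ consecutive elements of $\mathbb M$, one for $s$ and one for $t$, with all blocks disjoint. From now on, rename the elements of each block $-n,\dots,n$ in increasing order.

**The distributions.** In $D_0$, each hub other than $b_0$ and $b_Q$ has mass $\mu$. So does each of the following vertices of each link, for $s,t$ in its blocks:
$$x^1_{st}\ \ (s\le0),\qquad x^2_{st}\ \ (t\le0),\qquad x^3_{st}\ \ (s>0\text{ or }t>0),\qquad x^3_{00}.\tag{7}$$
We call $x^3_{00}$ the *witness* of the link. For $c_0\le1$, the mass assigned so far is at most
$$4qm(2n+1)^2\mu\le100qm\,\varepsilon^{1/4}\le\Lambda^{-1}\le\eta.$$
Divide the remaining mass equally among the $2qG$ end hubs. Each gets mass $p\ge1/(4qG)\ge\mu$.

To *cut* a link is to move the mass of its witness to the hub $b_0$ of its chain. For $\omega\in\{0,\dots,m\}^q$, obtain $D_\omega$ from $D_0$ by cutting link $\omega_i$ of group $i$ whenever $\omega_i\ne0$. Say that a function $g$ *flags* a link if its values at the two hubs of the link differ by more than $4\beta$.

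**Lemma 5.2.** *Under any $D_\omega$, with probability at least $0.9$ the output flags no uncut link and, if all $\omega_i\ne0$, flags at least $q/4$ cut links.*

*Proof.* Let $h_\omega\in H$ use the sets $C(e,(0,0))$ of the cut links. Each edge that it violates has an endpoint $x^a_{st}$ with $a=a_{(0,0)}(s,t)$ in a cut link. By (7), that endpoint has no mass. So $\Delta(h_\omega)=0$, and (4) holds for $h^*=h_\omega$ with probability at least $0.9$. Assume that it does.

In an uncut link, all vertices of the path with indices $(0,0)$ have mass at least $\mu$. Flagging that link violates one of the four edges of this path. This would give $\Delta(g)\ge2\mu^2>\varepsilon$.

Now let all $\omega_i\ne0$, and let $g$ flag $F$ links. The end hubs of a chain with no flagged link contribute at least $p(1-4Q\beta)$ to $R(g)$. Therefore
$$R(g)\ge qGp(1-4Q\beta)-Fp,\qquad R(h_\omega)\le qGp(1-4Q\beta)-qp/2+\eta.$$
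It follows that $Fp\ge qp/2-2\eta$. Since $qp\ge1/(4G)\ge8\eta$, we get $F\ge q/4$. $\square$

### 5.2 THE COST OF FINDING A WITNESS

A pair *touches* a link if it contains one of the link's path vertices. For a link $e$, let $r_e$ be the least absolute value of an index of a path vertex of $e$ in the record, or $n+1$ if there is none. The potential $\Phi_e=\ln(2r_e+1)$ starts at $\Phi=\ln(2n+3)$ and never increases. It is zero once the witness of $e$ has been kept.

**Lemma 5.3.** *Let $e$ be uncut in $D_\omega$. At any step, conditionally on the seed and the past, the expected decrease of $\Phi_e$ is at most $8$ times the probability of keeping a pair that touches $e$.*

*Proof.* Write $r=r_e$. If $r\le2$, the decrease is at most $\ln5$, so assume $r\ge3$. Call the integers in $(-r,r)$ the *window*.

Consider all pairs that touch $e$ and have their indices in the assigned blocks, including pairs of mass zero. Call two such pairs equivalent if one results from the other by the following operation. Move the distinct $s$-indices of $e$ that lie in the window to window values in the same order, and do likewise for the $t$-indices.

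No index of $e$ in the record lies in the window, and different blocks do not interleave. Hence equivalent pairs give inputs of the same shape, and the learner keeps either all of a class or none of it. It suffices to bound the expected decrease by $8$ conditionally on each kept class of positive mass. Within such a class, all pairs of positive mass are equally likely.

We claim that at least $1/100$ of the class has positive mass. First, the class contains a pair of positive mass without the witness of $e$. Indeed, suppose a pair of positive mass contains the witness. If its other vertex is a type 1 vertex of $e$, move the window $t$-indices to positive values. Otherwise move the window $s$-indices to positive values. There is room because $r\ge3$. By (7), the new pair has positive mass, and it does not contain the witness.

By (7) again, every pair in the class with the same pattern of positive and nonpositive indices as this witness-free pair has positive mass. Each coordinate has at most two distinct window values. So in each coordinate, the pattern occurs in a fraction at least $\binom{r-1}2/\binom{2r-1}2\ge1/10$ of the choices. This proves the claim.

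For an integer $0\le u<r$, the fraction of the class with an index of $e$ in $[-u,u]$ is at most $4(2u+1)/(2r-1)$. Conditionally on the class, the new value $r'$ of $r_e$ thus satisfies
$$\Pr\{r'\le u\}\le400\,\frac{2u+1}{2r-1}\le560\,\frac{2u+1}{2r+1}.$$
The decrease of $\Phi_e$ therefore exceeds $y\ge0$ with probability at most $560e^{-y}$. Its mean is at most $1+\ln560<8$. $\square$

*Proof of Theorem 5.1.* Draw $\omega\in\{1,\dots,m\}^q$ and $i\in\{1,\dots,q\}$ uniformly and independently. Let $e$ be link $\omega_i$ of group $i$, and let $\omega'$ be $\omega$ with its $i$-th entry set to zero.

We couple two runs that share a seed. The *uncut run* reads a stream from $D_{\omega'}$. The *cut run* reads the same stream with each occurrence of the witness of $e$ replaced by the hub $b_0$ of its chain. The second stream has the law given by $D_\omega$.

Let $\tau=\lfloor40k/q\rfloor+1$. Say that a pair touches a group if it touches one of its links. Consider three events.

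* $E_1$: the cut run keeps at least $\tau$ pairs touching group $i$. Its stream is independent of $i$, and each pair touches at most two groups. So $\Pr(E_1)\le2k/(q\tau)\le0.05$.

* $E_2$: the witness of $e$ appears among the first $\tau$ pairs touching group $i$ that the uncut run keeps. Condition on $(i,\omega')$, and stop that run once it has kept $\tau$ such pairs. By Lemma 5.3, the potentials of the $m$ links of group $i$ decrease by at most $16\tau$ in total expectation. Each link whose witness is kept contributes $\Phi$. The link $e$ is uniform in the group and independent of this run. So $\Pr(E_2)\le16\tau/(m\Phi)$.

* $E_3$: the cut run keeps a pair containing a replaced witness. Given $(\omega,i)$ and the seed and stream of that run, each occurrence of the relevant hub is a replaced witness with probability $\mu/(p+\mu)$. So $\Pr(E_3)\le2k\mu/p$.

Outside these events, the two records agree at all times, by induction on the time. A pair without the witness of $e$ receives the same decision in both runs. A pair with the witness is not kept by the cut run, because $E_3$ fails. It is not kept by the uncut run either, because $E_1$ and $E_2$ fail. Hence the two outputs agree.

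By Lemma 5.2, the cut run flags $e$ with probability at least $0.9/4$, and the uncut run flags it with probability at most $0.1$. Therefore
$$0.225\le0.1+0.05+\frac{16\tau}{m\Phi}+\frac{2k\mu}p.\tag{8}$$
Suppose $k\le10^{-5}qm\Phi$. Then
$$\frac{16\tau}{m\Phi}\le0.0064+\frac{16}\Phi,\qquad\frac{2k\mu}p\le\Lambda^2\Phi\sqrt\varepsilon\le\Phi\,\varepsilon^{1/4}.$$
Since $\Phi=\Theta(\log\frac1\varepsilon)$, this contradicts (8) when $c_0$ is small enough. Thus $k>10^{-5}qm\Phi=\Omega(\Lambda\log\frac1\varepsilon)$. $\square$

## 6 IMPLEMENTATION

We comment on training and on selection.

In the realizable case $\Delta(h^*)=0$, the right side of (3) may be replaced by zero. The proof is unchanged, because $Z_t=0$ almost surely. Each round then minimizes the empirical loss subject to $|h(x)-h(x')|\le\beta$ on the similar pairs in $T_t$. For norm-bounded linear and kernel models, this is a convex program. We make no claim that (3) is tractable in general.

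The weights need not be stored. The filter value of a pair can be computed from one distance and the predictions of at most $JK$ models, with no scan of the training set. Filter values are multiples of $2^{-2J}$, so finitely many random bits suffice, as Definition 3.1 requires. One run reads $JKN$ pairs, which is $O(\frac1\varepsilon\log\frac1\varepsilon)$ when the other parameters are fixed.

## 7 CONCLUSION

The logarithmic rate of active AMF learning needs neither a bounded counter AMF coefficient nor a perfectly fair model, and it is compatible with near-optimal loss. Under finite pseudo-dimension, the cost of fairness for small $\varepsilon$ is $\frac v{\beta\eta}\log\frac1\varepsilon$ selected instances, up to a factor $O(\log^3\frac1{\beta\eta})$. Removing that factor and finding the optimal power of $\beta\eta$ under (R) remain open.
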